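# A complexity threshold for well-posed complex-valued horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex horizontal linear complementarity problems; Modulus-based methods; Structured singular value; Mean-payoff games

**Abstract.** A complex-valued horizontal linear complementarity problem (CHLCP) has a unique solution for all angles and all known terms if the structured singular value $\mu$ of its modulus iteration matrix is smaller than one. We ask whether this property makes the problem easy, and we locate a threshold at $\mu\approx n^{-1/2}$. Fix $\varepsilon>0$ and an angle in $(0,\pi/2)$ with rational tangent. We prove that solving CHLCPs of order $n$ with that angle and $\mu\le n^{-1/2+\varepsilon}$ is at least as hard as solving mean-payoff games on planar graphs, under polynomial-time Turing reductions. The same holds for non-horizontal problems. If instead $\mu\le 1/(2\sqrt n)$, the modulus iteration converges for all angles, and it solves rational instances in polynomial time. The reduction uses a Cauchy matrix which has small structured singular value and represents a controlled planar random walk exactly.

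## 1. Introduction

Given $\tilde A,\tilde B\in\mathbb C^{n\times n}$, $\tilde q\in\mathbb C^n$ and angles $\gamma\in[0,\pi/2]^n$, the CHLCP asks for $\tilde z,\tilde w\in\mathbb C^n$ such that

$$\tilde A\tilde z-\tilde B\tilde w=\tilde q,\qquad |\arg\tilde z|\le\gamma,\qquad |\arg \tilde w|\le\tfrac\pi2 e-\gamma,\qquad \operatorname{Re}(\tilde z^*\tilde w)=0. \tag{1.1}$$

Here $e$ is the vector of ones and inequalities hold in each component. The case $\tilde B=I$ is the complex linear complementarity problem (CLCP) of McCallum [2], to which Li and Wu [3] adapted the modulus-based methods of Bai [4]. Mezzadri and Galligani [1] introduced (1.1) and extended those methods to it.

The analysis in [1] assumes a unique solution and adds conditions, such as the $H_+$ property of a real reformulation, that change with $\gamma$. It is natural to ask how much of this is needed. Would unique solvability for all angles, with a wide margin, be enough for an efficient algorithm?

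To measure the margin, assume that $\tilde A+\tilde B$ is nonsingular and set

$$C=(\tilde A+\tilde B)^{-1}(\tilde B-\tilde A),\qquad \mu(C)=\max\{\rho(CZ): Z\text{ complex diagonal},\ |Z_{jj}|\le1\}. \tag{1.2}$$

This is Doyle's structured singular value [5]. If $\mu(C)<1$, then (1.1) is uniquely solvable for every $\gamma$ and $\tilde q$ (Lemma 2.1). The modulus iteration is a contraction under the stronger condition that $\|DCD^{-1}\|_2<1$ for some positive diagonal $D$. The gap between the two conditions was studied by Megretski [6], and Treil [7] proved that it is unbounded. These results do not say whether the problems in the gap are hard.

For real problems, unique solvability for all known terms is the P-matrix property. Stochastic, discounted and mean-payoff games reduce to P-matrix problems [8–10]. Interior-point methods solve such problems in time polynomial in the input size and the handicap [11], and E.-Nagy and Végh [12] recently replaced the handicap by its optimum over diagonal scalings. The reductions from games do not control $\mu$, and we know of no earlier hardness result under the condition $\mu(C)<1$.

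Our contributions are the following.

- We reduce mean-payoff games on planar graphs to CHLCPs and CLCPs with $\mu(C)\le n^{-1/2+\varepsilon}$. This holds for each fixed $\varepsilon>0$ and each fixed common angle in $(0,\pi/2)$ with rational tangent. We know of no polynomial-time algorithm for these games.
- We show that the exponent cannot be lowered unless these games are solvable in polynomial time. Indeed, for $\mu(C)\le1/(2\sqrt n)$ the modulus iteration converges for all angles, and it runs in polynomial time on rational data.

The first statement is the main result. It concerns planar games only: we do not prove hardness for general games or for the general P-matrix problem. The second is a short consequence of Ball's complex plank theorem [13], and we claim no novelty for the norm inequality behind it.

Several classical ideas enter the reduction. The bound on $\mu$ is a discrete counterpart of Vekua's theorem that the Cauchy transform, composed with any bounded multiplier, has no nonzero eigenvalue [14]. Its proof uses a classical cancellation among Cauchy determinants and the Heilmann–Lieb recursion for matchings [15]. The random walk is a tilted walk on spheres [16], guided by a drift as in Freidlin–Wentzell theory [17].

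Section 2 gives the modulus-based formulation and builds the CHLCP of a game. Section 3 analyzes it and proves the main theorem. Section 4 concludes the paper.

We keep tildes only for the quantities in (1.1). An instance is *rational* if its entries lie in $\mathbb Q(i)$ and its angles have rational tangents. Numbers are encoded in binary.

## 2. Modulus-based formulation of planar games

### 2.1. The modulus equation

Let $\Pi_j$ be the projection of $\mathbb C$ onto the sector $|\arg\xi|\le\gamma_j$. Define $|\xi|_\gamma$ by the components $2\Pi_j(\xi_j)-\xi_j$. Each component is a nonexpansive map of $\mathbb C$. By Moreau's decomposition, the pairs satisfying the last three conditions of (1.1) are exactly

$$\tilde z=|\xi|_\gamma+\xi,\qquad \tilde w=|\xi|_\gamma-\xi,\qquad \xi\in\mathbb C^n.$$

Hence (1.1) is equivalent to

$$\xi=C|\xi|_\gamma+c,\qquad c=(\tilde A+\tilde B)^{-1}\tilde q. \tag{2.1}$$

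Every equation of this form arises from the CHLCP with $\tilde A=I-C$, $\tilde B=I+C$ and $\tilde q=2c$. The *modulus iteration* is $\xi^{(k+1)}=C|\xi^{(k)}|_\gamma+c$.

**Lemma 2.1.** *Let $\mu(C)<1$, and let $\phi$ act on each component by a nonexpansive map of $\mathbb C$. Then $\xi=C\phi(\xi)+c$ has exactly one solution for every $c$.*

**Proof.** Put $f(\xi)=\xi-C\phi(\xi)$. For any $\xi,\xi'$ we have $f(\xi)-f(\xi')=(I-CZ)(\xi-\xi')$ for some $Z$ as in (1.2). By compactness, the inverses of the matrices $I-CZ$ are uniformly bounded. So $f$ is injective and has closed range. Its range is open by invariance of domain, and therefore $f$ is onto. □

### 2.2. A normal form for planar games

A *mean-payoff game* is a finite directed graph with integer arc weights $\omega_e$, in which each vertex has an outgoing arc and belongs to Max or to Min. A token moves forever, and the owner of the current vertex chooses the next arc. Max wins if the lower limit of the average weight is nonnegative. Solving the game means finding the vertices from which Max wins.

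Each player has one positional strategy that wins from all of his winning vertices [18]. If there are $V$ vertices, replacing $\omega_e$ by $(V+1)\omega_e+1$ preserves the winners and leaves no simple cycle of weight zero. We assume that this has been done.

Given a positional strategy of one player, an arc is *permitted* unless it leaves one of his vertices and is not the selected arc. He *wins everywhere* if, for some positional strategy, every simple cycle of permitted arcs has his sign: positive for Max, negative for Min.

A *track game* is a game whose vertices are points of a square grid and whose arcs join neighboring points, with at most one arc between two points. Each vertex either has one outgoing arc or is a *fork*. A fork has one incoming arc and two outgoing arcs, both perpendicular to the incoming one.

**Lemma 2.2.** *Solving planar mean-payoff games is polynomial-time Turing reducible to the following task: given a track game in which one player wins everywhere, decide which one.*

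**Proof.** *Step 1.* It suffices to decide whether Max wins everywhere in a planar game. Suppose that he does not. Delete arcs of Min one at a time, as long as the answer stays negative and no vertex loses its last arc. By positional determinacy, this ends with one arc at each vertex of Min. The vertices that can no longer reach a positive cycle form a nonempty set won by Min. Remove from the original game all vertices from which Min can force a visit to this set, and repeat. Only subgraphs are queried, and their connected components can be treated separately.

*Step 2.* Subdivide each arc by a new vertex of Min, keeping the weight on one half. Join new vertices that are consecutive along a face by arcs in both directions, of weight $1+\sum|\omega_e|$. The graph remains planar, and the added arcs connect all the new vertices.

If Max won everywhere, he still does, since a simple cycle through an added arc is positive. Otherwise Min can use the added arcs to reach his winning set, and so he now wins everywhere.

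*Step 3.* Multiply all weights by $V+1$, where $V$ is the current number of vertices. Replace each vertex by a directed cycle with the same owner and one node for each incident arc end. Give one arc of this cycle the weight $-1$ if the owner is Max and $+1$ if it is Min, and give the others weight zero.

Let the winner leave each of his cycles by his previously selected arc. A permitted simple cycle is then either one of the opponent's new cycles, or a permitted closed walk of the old game with a correction of modulus at most $V$. In both cases it has the winner's sign.

*Step 4.* All degrees are now three. After subdividing loops and multiple arcs, draw the graph on a grid of polynomial size [19]. If an outgoing arc of a branching vertex is collinear with the incoming arc, refine the grid by a constant factor and divert that arc through the unused fourth direction. Finally, put the weight of each arc on one of its unit segments. □

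### 2.3. The CHLCP of a track game

Consider a track game with $N$ arcs in a grid of side $\ell$, and put $M=\sum|\omega_e|\ge1$. We use a large integer $W$ and a rational number $0<\delta\le10^{-3}$, both chosen in Section 3.3.

**Geometry.** Draw the game in $\mathbb C$ with its vertices in $20W\mathbb Z[i]$. For an arc $e$ that leaves $a$ in the direction $d\in\{\pm1,\pm i\}$, define coordinates $(s,t)$ by

$$\zeta=a+Wd(s+it).$$

The *corridor* of $e$ is the set $4\le s\le16$, $|t|\le4$. The *square* $Q_a$ is the set $|s|,|t|\le4$. All these sets have disjoint interiors.

Divide the plane into half-open unit *cells* with integer corners. The centers of the cells that lie in corridors or squares are the *sites* $\zeta_j$, $j\in\Lambda$. Thus $|\Lambda|\le160NW^2$. The *core* is the union of the cells within distance $W$ of the drawn graph in the maximum norm.

**Drifts.** In the corridor of $e$ we set

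$$b_j=d\,(1-8i\operatorname{sign}t),\qquad \sigma_j=0.$$

This vector points forward along the arc and toward its axis. We use the same formula in $Q_a$ if $e$ is the only arc leaving $a$. In the square of a fork we use it on the half $s>0$ of each outgoing arc, except in the *control zone*.

The control zone is the part of $Q_a$ with $|t|>2$ on the side of the incoming arc. There we set $b_j=8d'$, where $d'$ is the direction of the incoming arc. We put $\sigma_j=1$ if Max owns the fork and $\sigma_j=-1$ if Min does.

The *admissible drifts* at a site are $b_j$ if $\sigma_j=0$, and $b_j(1\pm i/8)$ otherwise. They all have modulus less than $9$. Define

$$H_j(v)=\operatorname{Re}(b_jv)+\frac{\sigma_j}{8}\,|\operatorname{Im}(b_jv)|. \tag{2.2}$$

At a site of Max, this is the maximum of $\operatorname{Re}(\beta v)$ over the admissible drifts $\beta$. At a site of Min it is the minimum.

**Weights.** Let $p_e^\pm$ be the points with coordinates $(12,\pm8)$. The segment joining them is the *cut* of $e$. It crosses $e$ and no other arc. Put

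$$\Theta(\zeta)=\sum_e\omega_e\operatorname{Arg}\frac{\zeta-p_e^+}{\zeta-p_e^-}.$$

Then $|\Theta|\le\pi M$, and $\Theta$ is harmonic off the cuts. It drops by $2\pi\omega_e$ when the cut of $e$ is crossed along $e$. Locally it is the real part of a holomorphic function whose derivative is

$$g(\zeta)=-i\sum_e\omega_e\Big(\frac1{\zeta-p_e^+}-\frac1{\zeta-p_e^-}\Big).$$

Set $g_j=g(\zeta_j)$ at sites in the core and $g_j=0$ elsewhere. Core sites are at distance at least $7W$ from the points $p_e^\pm$, so $|g_j|\le M/W$.

**Equations.** Let $K$ be the Cauchy matrix with $K_{jk}=1/(\zeta_j-\zeta_k)$ for $j\ne k$ and $K_{jj}=0$. We encode the game by the system

$$y=Kx+g,\qquad x_j=-\delta H_j(y_j),\quad j\in\Lambda. \tag{2.3}$$

In any solution, $x$ is real.

It remains to express (2.3) in the form (2.1). Fix $\gamma_0\in(0,\pi/2)$ with rational tangent, and put $d_0=1+i\tan\gamma_0$. Suppose that $L\ge|v|(1+\cot\gamma_0)$. Then $d_0(L+v)$ has argument in $[0,2\gamma_0]$, so its reflection in the sector gives

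$$\frac{|d_0(L+v)|_{\gamma_0}}{d_0}-L=\operatorname{Re}v-i|\operatorname{Im}v|. \tag{2.4}$$

Applying this to $v$ and $-v$ recovers both $\operatorname{Re}v$ and $|\operatorname{Im}v|$.

**Method 1** (CHLCP of a track game). *Given a large integer $L$, introduce two unknowns $\xi_j^\pm$ for each site and set*

$$x_j=-\frac\delta2\Big[\Big(1+\frac{i\sigma_j}8\Big)\Big(\frac{|\xi_j^+|_{\gamma_0}}{d_0}-L\Big)-\Big(1-\frac{i\sigma_j}8\Big)\Big(\frac{|\xi_j^-|_{\gamma_0}}{d_0}-L\Big)\Big], \tag{2.5}$$

$$\xi_j^\pm=d_0\big(L\pm b_j(Kx+g)_j\big). \tag{2.6}$$

*Substitute (2.5) into (2.6). This gives an equation (2.1) of order $n=2|\Lambda|$ with $\gamma=\gamma_0e$. Return the CHLCP with $\tilde A=I-C$, $\tilde B=I+C$ and $\tilde q=2c$.*

## 3. Complexity analysis

### 3.1. Auxiliary lemmas on the structured singular value

**Lemma 3.1.** *For any distinct points $\zeta_j$, the Cauchy matrix satisfies $\mu(K)\le2\sqrt S$, where $S=\max_j\sum_{k\ne j}|\zeta_j-\zeta_k|^{-2}$.*

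**Proof.** Let $|\nu_j|\le1/(2\sqrt S)$. For an index set $J$, let $P(J)$ be the corresponding principal minor of $I-\operatorname{diag}(\nu_j)K$. Expand it over permutations, and group them by the supports of their cycles.

For a fixed support with at least three elements, the sum of $\prod_j(\zeta_j-\zeta_{\pi(j)})^{-1}$ over its cyclic orders $\pi$ vanishes. To see this, remove one element $0$ and fix a cyclic order of the others. Inserting $0$ between consecutive elements $a,b$ multiplies the product by

$$\frac{\zeta_a-\zeta_b}{(\zeta_a-\zeta_0)(\zeta_0-\zeta_b)}=\frac1{\zeta_0-\zeta_b}-\frac1{\zeta_0-\zeta_a},$$

and these factors sum to zero around the cycle.

Only fixed points and transpositions remain. Thus, for $j\in J$,

$$P(J)=P(J\setminus\{j\})+\sum_{k\in J\setminus\{j\}}\frac{\nu_j\nu_k}{(\zeta_j-\zeta_k)^2}\,P(J\setminus\{j,k\}).$$

The moduli of the coefficients sum to at most $1/4$. Induction on $|J|$ gives $|P(J)|\ge\frac12|P(J\setminus\{j\})|>0$. Hence $I-\operatorname{diag}(\nu_j)K$ is nonsingular. □

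The sites lie in a square of side $m=20(\ell+1)W$. At most $8r$ sites are at maximum-norm distance $r$ from a given one. Therefore $S\le8(1+\ln m)$, and

$$\mu(K)\le8\lceil\log_2m\rceil. \tag{3.1}$$

**Lemma 3.2.** *The matrix of Method 1 satisfies $\mu(C)\le9\delta\mu(K)$. Suppose that $9\delta\mu(K)<1$. Then (2.3) has a unique solution $x$. Moreover, one can compute in polynomial time an $L$ for which (2.5), evaluated at the solution of the CHLCP, returns this $x$.*

**Proof.** Write $C=UKV$, where $V$ is the linear part of (2.5) and $U$ maps $y$ to $(\pm d_0b_jy_j)_j$. For $Z$ as in (1.2), the matrix $VZU$ is diagonal, with entries

$$-\frac\delta2\,b_j\Big[\Big(1+\frac{i\sigma_j}8\Big)Z_j^++\Big(1-\frac{i\sigma_j}8\Big)Z_j^-\Big].$$

These have modulus at most $9\delta$. Since $\rho(CZ)=\rho(KVZU)$, the bound follows.

Each $H_j$ is $9$-Lipschitz, so Lemma 2.1 applies to $y=-\delta KH(y)+g$. Fixing the signs in (2.2) at the solution gives a rational linear system for $x$. This system is nonsingular, because a kernel vector would satisfy $x_j=\nu_j(Kx)_j$ with $|\nu_j|\le9\delta$.

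Cramer's rule now gives an a priori bound $L\ge(1+\cot\gamma_0)\max_j|b_jy_j|$ of polynomial bit size. By (2.4), the numbers $\xi_j^\pm=d_0(L\pm b_jy_j)$ satisfy (2.5)–(2.6). This is the only solution of those equations, by Lemma 2.1. □

### 3.2. Auxiliary lemmas on a random walk

Let $x$ solve (2.3), and define the potential

$$u(\zeta)=\sum_{k\in\Lambda}x_k\log|\zeta-\zeta_k|.$$

For a cell center $\zeta_j$ that is not a site, we set $x_j=g_j=0$ and use the drift $0$. Let $\mathcal X$ be the set of points at distance at least $1/5$ from every cell center.

Fix an admissible drift $\beta_j$ at every site. We define a Markov chain on $\mathcal X$. If the current point $X$ lies in the cell of $\zeta_j$, put

$$G=\log\frac{4}{5|X-\zeta_j|}\in\Big[\frac19,\frac32\Big].$$

The next point is $X'=\zeta_j+\frac45e^{i\varphi}$. With respect to $d\varphi/2\pi$, the angle has density

$$P_X(\varphi)+\tfrac52\,\delta G\operatorname{Re}(\bar\beta_je^{i\varphi}),$$

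where $P_X$ is the Poisson kernel of the disc $|\zeta-\zeta_j|\le4/5$ at $X$.

Since $|X-\zeta_j|\le\sqrt2/2$, we have $P_X\ge1/17$. The second term has mean zero and modulus at most $34\delta<1/17$. So this is a positive probability density. Also, $X'\in\mathcal X$ and $|X'-X|<2$.

If $F$ is holomorphic near the closed disc, the Poisson formula and the first Fourier coefficient give

$$\mathbb E\operatorname{Re}F(X')=\operatorname{Re}F(X)+\delta G\operatorname{Re}\big(\beta_jF'(\zeta_j)\big). \tag{3.2}$$

In particular, $\mathbb EX'=X+\delta G\beta_j$.

**Lemma 3.3.** *At every site of Min, let $\beta_j$ minimize $\operatorname{Re}(\beta y_j)$. Then, for any choice of drifts at the sites of Max,*

$$\mathbb E\,u(X')\le u(X)-\delta G\operatorname{Re}(\beta_jg_j). \tag{3.3}$$

**Proof.** The term $x_j\log|\zeta-\zeta_j|$ of $u$ increases by exactly $Gx_j$ in one step. The other terms are harmonic near the disc, and their complex derivative at $\zeta_j$ is $(Kx)_j$. At a site, (3.2) and (2.3) give

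$$\mathbb E\,u(X')-u(X)=\delta G\big[\operatorname{Re}(\beta_jy_j)-H_j(y_j)\big]-\delta G\operatorname{Re}(\beta_jg_j).$$

The bracket is nonpositive at the sites of Max and zero at the other sites. In all remaining cells, $\mathbb E\,u(X')=u(X)$. □

Next we show that the walk follows the arcs. Let $\alpha>0$ be a sufficiently small absolute constant, and assume $W\ge2/\alpha$. The *checkpoint* of an arc is the set of points of $\mathcal X$ with

$$8\le s\le8+\alpha,\qquad |t|\le2\alpha.$$

For an arc $e$ entering $a$, let $\mathcal U_e$ be the part of the core that lies in one of the following sets:

- the corridor of $e$, with $s\ge7$;
- the square $Q_a$;
- the corridor of an arc leaving $a$, with $s\le9$.

Put

$$T=\lceil270W/\delta\rceil,\qquad p=6\exp(-\alpha^2\delta W/40000).$$

**Lemma 3.4.** *For any choice of drifts and any starting point as below, the following hold with probability at least $1-p$.*

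1. *If the walk starts in the core, either in $Q_a$ or in the corridor of an arc entering $a$, then within $T$ steps it reaches the checkpoint of an arc leaving $a$.*
2. *If it starts in the checkpoint of an arc $e$ entering $a$, then it stays in $\mathcal U_e$ until that time. If moreover $a$ is a fork and all drifts in its control zone point toward the same outgoing arc, then the checkpoint reached belongs to that arc.*

**Proof.** Use the coordinates $(s,t)$ of an arc leaving $a$. Measure time by a clock that advances by $\delta G/W$ at each step. In $T$ steps it advances by at least $30$. Each step has duration at most $\alpha$, and length at most $\alpha$ in these coordinates.

By (3.2), each coordinate is the time integral of its drift plus a martingale with increments at most $4/W$. If $a$ is a fork, consider also the martingale in the Doob decomposition of $|s|$. No cell straddles the line $s=0$. Hence Jensen's inequality shows that $|s|$ has drift at least $1$ wherever $s$ has drift $\operatorname{sign}s$.

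By the maximal Azuma inequality, with probability at least $1-p$ all three martingales stay within $\alpha/2$ of zero for $T$ steps. We work on this event, where two rules apply.

- (R1) Over any time interval, the change in a coordinate differs from the integral of its drift by at most $\alpha$.
- (R2) Suppose that a coordinate $t$ has drift $-8\operatorname{sign}t$. Then it changes sign within time $|t_0|/8+O(\alpha)$. Before this happens $|t|\le|t_0|+\alpha$, and afterwards $|t|\le2\alpha$.

The last bound follows by applying (R1) from the latest change of sign.

*Case 1: initially $|t|\le1$.* Rule (R2) applies to $t$. So the walk avoids the control zones, and $|t|\le2\alpha$ from time $1$ on. The coordinate $s$, or $|s|$ at a fork, starts in $[-16,4]$ and has drift at least $1$. It first reaches $8$ before time $25$. Since every drift in the $s$ direction has modulus $1$, this happens after time $1$. At that moment the walk is in a checkpoint.

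*Case 2: initially $|t|>1$.* The walk then starts near a perpendicular incoming arc, say with $t<0$ and $|s|\le1$. Until $t$ changes sign, its drift is at least $1$, and it equals $8$ in $Q_a$. This phase lasts at most $16+O(\alpha)$, of which at most $\frac12+O(\alpha)$ is spent in $Q_a$.

The drift of $s$ points toward zero outside $Q_a$ and has modulus $1$ inside. Thus $|s|\le|s_0|+\frac12+O(\alpha)$ throughout the phase. After it, the argument of Case 1 applies with $|t|\le\alpha$, for a further time of at most $10+O(\alpha)$. This proves the first claim.

For a start in a checkpoint, these estimates keep the walk within $\frac12+O(\alpha)$ of the drawn graph, and hence in $\mathcal U_e$.

Finally, suppose that the control drifts have $s$-component $+1$. Within time $O(\alpha)$ of first entering $Q_a$, the walk has left the incoming corridor for good, and $|s|=O(\alpha)$. It then spends time at least $\frac14-O(\alpha)$ in the control zone before $t$ reaches $-2$. At that point $s\ge\frac14-O(\alpha)$. From then on the drift of $s$ is $+1$ as long as $s>0$, so (R1) keeps $s$ positive. □

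We can now read the winner from the solution.

**Lemma 3.5.** *Assume $p\le(4\cdot10^4NM)^{-1}$. If Max wins everywhere, then $\sum_jx_j<0$. If Min wins everywhere, then $\sum_jx_j>0$.*

**Proof.** Negating the weights and exchanging the players replaces $x$ by $-x$. So it suffices to treat Max. At each of his forks, direct the control drifts toward the arc selected by his winning strategy. Choose the drifts of Min as in Lemma 3.3. Suppose, for a contradiction, that $\sum_jx_j\ge0$.

*The minimum of $u$.* At infinity, $u$ either tends to $+\infty$ or extends harmonically. By the minimum principle, its infimum outside the discs $|\zeta-\zeta_j|<1/5$, $j\in\Lambda$, is attained on one of their boundary circles. These circles lie in $\mathcal X$. Add a constant to $u$ so that its minimum on $\mathcal X$ is zero.

Suppose that $u(X)=0$ in a cell outside the core. There $g_j=0$, so (3.3) and the positivity of the density force $u=0$ on the whole circle $|\zeta-\zeta_j|=4/5$. That circle meets all four neighboring cells. Moving from cell to cell, we find a point $X_0\in\mathcal X$ in the core with $u(X_0)=0$.

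*A first checkpoint.* For each arc $e$, let $m_e$ be the infimum of $u+\Theta+3\pi M$ over its checkpoint. Then $m_e\ge0$.

Start the walk at $X_0$, and stop it at the first checkpoint or after $T$ steps. By (3.3), the expected final value of $u$ is at most

$$T\cdot\delta\cdot\tfrac32\cdot9\cdot M/W\le4000M.$$

By Lemma 3.4, the walk stops at a checkpoint with probability at least $1/2$. Since $u\ge0$, some checkpoint contains a point where $u\le8000M$. Thus $m_{e_0}\le10^4M$ for some arc $e_0$.

*One move of the game.* Fix an arc $e$. Its cut is the only one that meets $\mathcal U_e$. Define $\Theta_e=\Theta$ before this cut and $\Theta_e=\Theta+2\pi\omega_e$ after it. This function extends harmonically to a neighborhood of $\mathcal U_e$ of radius $2$, and $|\Theta_e|\le3\pi M$ there.

Start the walk in the checkpoint of $e$. Stop it when it reaches the checkpoint of a following arc, when it leaves $\mathcal U_e$, or after $T$ steps. In the core we have $g_j=g(\zeta_j)$. Therefore (3.2) and (3.3) show that $u+\Theta_e+3\pi M$ is a nonnegative supermartingale along the stopped walk.

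By Lemma 3.4, the walk ends in the checkpoint of a permitted arc with probability at least $1-p$. So some permitted arc $e'$ following $e$ satisfies $m_e\ge(1-p)(m_{e'}+2\pi\omega_e)$. Hence

$$m_{e'}\le(1+2p)\,m_e-2\pi\omega_e. \tag{3.4}$$

*Many moves.* Iterate (3.4) from $e_0$. This produces a walk $e_0,e_1,\dots$ in the game whose arcs, except possibly $e_0$, are permitted. Every permitted simple cycle has weight at least $1$ and at most $N$ arcs. Decomposing the walk into simple cycles and a simple path gives

$$\sum_{l<k}\omega_{e_l}\ge k/N-4M.$$

Consequently,

$$m_{e_k}\le(10^4+8\pi)M-2\pi k/N+2p\sum_{l<k}m_{e_l}.$$

Let $k^*=10^4NM$, so that $2pk^*\le1/2$. By induction,

$$m_{e_k}\le3\cdot10^4M-2\pi k/N\qquad\text{for all }k\le k^*.$$

At $k=k^*$ the right-hand side is negative. This contradicts $m_{e_k}\ge0$. □

### 3.3. The threshold theorems

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2)$ and $\gamma_0\in(0,\pi/2)$ with rational tangent. Solving mean-payoff games on planar graphs is polynomial-time Turing reducible to solving rational CHLCPs with*

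$$\gamma=\gamma_0e,\qquad \tilde A+\tilde B=2I,\qquad \mu(C)\le n^{-1/2+\varepsilon}.$$

*The matrices of these problems give a unique solution for every angle vector and every known term.*

**Proof.** We may assume that $\varepsilon$ is rational. By Lemma 2.2, it suffices to consider a track game in which one player wins everywhere.

Choose an integer $\kappa=O(\log(2NM))$ such that

$$6\exp(-\alpha^2\kappa/40000)\le(4\cdot10^4NM)^{-1}.$$

Let $W$ be the least power of two that satisfies

$$W\ge\max\{2/\alpha,\,1000\kappa\},\qquad W^{2\varepsilon}\ge72\kappa\sqrt{320N}\,\lceil\log_2m\rceil,$$

where $m=20(\ell+1)W$. Then $W$ is polynomial in the size of the game. Put $\delta=\kappa/W$, so that the hypothesis of Lemma 3.5 holds.

The order of the CHLCP is $n\le320NW^2$. Lemma 3.2 and (3.1) give

$$\mu(C)\le9\delta\mu(K)\le\frac{72\kappa\lceil\log_2m\rceil}{W}\le\frac{W^{2\varepsilon-1}}{\sqrt{320N}}\le n^{-1/2+\varepsilon}<1.$$

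Unique solvability follows from Lemma 2.1, and Method 1 runs in polynomial time. From the solution we obtain $|\xi|_\gamma=(\tilde z+\tilde w)/2$, and then $x$ from (2.5). By Lemma 3.5, the sign of $\sum_jx_j$ identifies the winner. □

**Corollary 3.1.** *Theorem 3.1 also holds with $\tilde B=I$ in place of $\tilde A+\tilde B=2I$, that is, for the CLCP.*

**Proof.** The matrix $I+C$ is nonsingular. Multiplying the linear equation in (1.1) by its inverse changes neither the solution nor the matrix $C$ in (1.2). □

We now turn to the other side of the threshold. We use Ball's theorem [13] in the following form: for any $n$ vectors $u_j$ in a nonzero complex Hilbert space, there is a unit vector $h$ with $|\langle u_j,h\rangle|\ge\|u_j\|/\sqrt n$ for all $j$.

**Theorem 3.2.** *Let $\tilde A+\tilde B$ be nonsingular and $\mu(C)\le1/(2\sqrt n)$. Let $\vartheta\ge1$ be such that all nonzero entries of $C$ have modulus in $[1/\vartheta,\vartheta]$. Then, for every $\gamma$, $\tilde q$ and $\xi^{(0)}$, the modulus iteration satisfies*

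$$\|\xi^{(k)}-\xi^*\|_2\le(12n\vartheta)^n\,(3/4)^k\,\|\xi^{(0)}-\xi^*\|_2,$$

*where $\xi^*$ solves (2.1). Rational instances of this kind can be solved in polynomial time.*

**Proof.** Put $\lambda=2/3$. Suppose that no positive diagonal $P$ satisfies $C^*PC\prec\lambda^2P$. By separation, there is a matrix $Y\ne0$ with

$$(CYY^*C^*)_{jj}\ge\lambda^2(YY^*)_{jj}\qquad\text{for all }j.$$

Apply Ball's theorem to the rows of $CY$. We obtain a vector $v=Yh$ with $Cv\neq0$ and $|(Cv)_j|\ge\lambda|v_j|/\sqrt n$ for all $j$. Hence $ZCv=(\lambda/\sqrt n)v$ for some $Z$ as in (1.2). This gives $\mu(C)\ge\lambda/\sqrt n$, a contradiction. So $\|DCD^{-1}\|_2\le2/3$ for some positive diagonal $D$.

Sort the diagonal entries of $D$. Whenever the ratio of two consecutive entries exceeds $12n\vartheta$, reduce it to that value, keeping the other consecutive ratios. These positions divide the indices into groups, and the diagonal blocks of $DCD^{-1}$ do not change.

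An entry of $C$ that $D$ amplified across two groups must be zero, since otherwise its scaled modulus would have exceeded $12n$. Every other entry outside the diagonal blocks now has scaled modulus at most $1/(12n)$. Thus the new $D$ satisfies $\|DCD^{-1}\|_2\le3/4$ and has condition number at most $(12n\vartheta)^n$. Since $|\cdot|_\gamma$ is nonexpansive in each component, the estimate follows.

For a rational instance, $|\cdot|_\gamma$ is piecewise linear with rational pieces, and each piece gives a nonsingular system. So $\xi^*$ is rational of polynomial bit size. Polynomially many iterations, with polynomially many digits, approximate it closely enough for exact recovery by continued fractions. □

**Remark 3.1.** In Theorem 3.1, the sum $\sum_jx_j$ is a nonzero rational number of polynomial bit size. Its sign is therefore determined by an approximate solution with polynomially many correct digits. Suppose that some choice of splittings and parameters made a modulus-based method reach such accuracy in polynomial time on this class. Then planar mean-payoff games would be solvable in polynomial time. The same conclusion applies to interior-point methods.

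## 4. Conclusions

We have studied whether well-posedness for all angles makes the CHLCP tractable. For $\mu(C)\le1/(2\sqrt n)$, the modulus iteration converges for all angles and solves rational instances in polynomial time. For $\mu(C)\le n^{-1/2+\varepsilon}$, the problem already contains planar mean-payoff games, at every fixed angle in $(0,\pi/2)$ with rational tangent and even when $\tilde B=I$.

Thus, unless those games are solvable in polynomial time, no fixed margin of well-posedness can replace structural conditions such as those of [1]. Planarity enters through the Cauchy matrix, which places the game in the complex plane. We leave open whether general games, or the general P-matrix problem, reduce to CHLCPs with $\mu(C)<1$.

## Acronyms

| | |
|---|---|
| CHLCP | Complex-valued horizontal linear complementarity problem |
| CLCP | Complex-valued linear complementarity problem |

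## References

[1] F. Mezzadri, E. Galligani, Modulus-based matrix splitting algorithms for generalized complex-valued horizontal linear complementarity problems, J. Comput. Appl. Math. 460 (2025) 116440.

[2] C.J. McCallum, Solution of the complex linear complementarity problem, J. Math. Anal. Appl. 44 (1973) 643–660.

[3] C.-X. Li, S.-L. Wu, Modulus-based matrix splitting methods for complex linear complementarity problem, J. Comput. Appl. Math. 427 (2023) 115139.

[4] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl. 17 (2010) 917–933.

[5] J. Doyle, Analysis of feedback systems with structured uncertainties, IEE Proc. D 129 (1982) 242–250.

[6] A. Megretski, On the gap between structured singular values and their upper bounds, in: Proc. 32nd IEEE Conference on Decision and Control, 1993.

[7] S. Treil, The gap between complex structured singular value μ and its upper bound is infinite, preprint.

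[8] B. Gärtner, L. Rüst, Simple stochastic games and P-matrix generalized linear complementarity problems, in: Fundamentals of Computation Theory, Springer, 2005.

[9] M. Jurdziński, R. Savani, A simple P-matrix linear complementarity problem for discounted games, in: Computability in Europe, Springer, 2008.

[10] U. Zwick, M. Paterson, The complexity of mean payoff games on graphs, Theoret. Comput. Sci. 158 (1996) 343–359.

[11] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Springer, 1991.

[12] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[13] K. Ball, The complex plank problem, Bull. London Math. Soc. 33 (2001) 433–442.

[14] I.N. Vekua, Generalized Analytic Functions, Pergamon, 1962.

[15] O.J. Heilmann, E.H. Lieb, Theory of monomer-dimer systems, Comm. Math. Phys. 25 (1972) 190–232.

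[16] M.E. Muller, Some continuous Monte Carlo methods for the Dirichlet problem, Ann. Math. Statist. 27 (1956) 569–589.

[17] M.I. Freidlin, A.D. Wentzell, Random Perturbations of Dynamical Systems, Springer, 1984.

[18] A. Ehrenfeucht, J. Mycielski, Positional strategies for mean payoff games, Internat. J. Game Theory 8 (1979) 109–113.

[19] R. Tamassia, I.G. Tollis, Planar grid embedding in linear time, IEEE Trans. Circuits Syst. 36 (1989) 1230–1234.
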